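\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}
\numberwithin{equation}{section}

\begin{document}

\title[A magnetic Krahn-Szeg\"o inequality]{A Krahn-Szeg\"o inequality for the planar magnetic Dirichlet Laplacian in weak and in nearly critical constant fields}
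\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baur conjectured that two disjoint disks of equal size minimize the second eigenvalue of the magnetic Dirichlet Laplacian with constant field among planar sets of given area, as long as the magnetic flux is at most two. We prove this, with uniqueness, in three situations: among all bounded open sets if the flux is sufficiently small; among those with simply connected components if the flux is below and sufficiently close to two; and, for every flux below two, among all bounded open sets sufficiently close in measure to two such disks. The global problem for intermediate flux remains open.
\end{abstract}

\maketitle

\section{Introduction}

Fix a bounded, open set $\Omega\subset\R^2$ and a field strength $B\geq0$. The magnetic Dirichlet Laplacian is the self-adjoint operator associated with the form
\begin{align*}
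\int_\Omega|(-i\nabla+A)u|^2,\qquad u\in H^1_0(\Omega),\qquad A(x,y)=\tfrac B2(-y,x).
\end{align*}
We write $\lambda_1(\Omega,B)\leq\lambda_2(\Omega,B)\leq\dots$ for its eigenvalues and $\phi=B|\Omega|/(2\pi)$ for the flux.

For $B=0$, the sets of given area that minimize the first two eigenvalues have been known for a century. They are the disk (Faber-Krahn) and the union of two disjoint, equal disks (Krahn-Szeg\"o \cite{Krahn}). Erd\H{o}s \cite{Erdos} showed that the disk still minimizes $\lambda_1$ for every $B$, and Ghanta, Junge and Morin \cite{GJM} made his result quantitative. The Krahn-Szeg\"o theorem is proved by applying the Faber-Krahn inequality on two nodal domains. This argument is lost when $B\neq0$, because eigenfunctions are complex and typically vanish only at isolated points.

Let $\Theta$ denote any union of two disjoint disks of area $|\Omega|/2$. The number $\lambda_2(\Theta,B)$ does not depend on their position. Numerical optimization led Baur to the following prediction.

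\begin{conjecture}[Baur \cite{Baur}]\label{conj}
Among bounded, open sets of area one, $\lambda_2(\Omega,B)$ is minimized by $\Theta$ for $B\leq4\pi$ and by one disk for $B\geq4\pi$.
\end{conjecture}

The two candidates tie at $B=4\pi$, that is at $\phi=2$, and the single disk is the better one beyond, see \cite{Baur,BW}. Baur also showed that a minimizer which splits into two parts must be $\Theta$. Lotoreichik and Morin \cite{LM} proved that simply connected domains which compete with the disk converge to it as $B\to\infty$. We do not know of an earlier proof that $\Theta$ is a minimizer, or even a local minimizer against connected sets, for any $B>0$.

This paper concerns the range $B<4\pi$. We say that $\Omega$ \emph{satisfies the Krahn-Szeg\"o inequality at $B$} if
\begin{align*}
\lambda_2(\Omega,B)\geq\lambda_2(\Theta,B),
\end{align*}
with strict inequality unless $\Omega$ agrees with some $\Theta$ up to a null set. Put $\cA(\Omega)=\inf_\Theta|\Omega\triangle\Theta|$.

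\begin{theorem}[Weak fields]\label{thm:weak}
There is $B_0>0$ such that every bounded, open set of area one satisfies the Krahn-Szeg\"o inequality at every $B\in[0,B_0]$.
\end{theorem}

\begin{theorem}[Nearly critical fields]\label{thm:crit}
There is $B_1<4\pi$ such that every bounded, open set of area one whose components are simply connected satisfies the Krahn-Szeg\"o inequality at every $B\in[B_1,4\pi)$.
\end{theorem}

\begin{theorem}[Local minimality]\label{thm:local}
For every $B'<4\pi$ there is $\delta>0$ such that every bounded, open set of area one with $\cA(\Omega)<\delta$ satisfies the Krahn-Szeg\"o inequality at every $B\in[0,B']$.
\end{theorem}

No regularity of the boundary is required. By Theorem \ref{thm:crit}, among sets with simply connected components, two disks are the only minimizer just below $4\pi$ and they cease to be optimal exactly there. The value $4\pi$ is also sharp in Theorem \ref{thm:local}: at $B=4\pi$, a family of connected ovals which joins one disk to two tangent disks gives equality, see Remark \ref{rem:ovals}. Our results fall short of the whole range $B\leq4\pi$ of Conjecture \ref{conj}. The constants $B_0$, $B_1$ and $\delta$ come from compactness and are not explicit. The global statement stays open between $B_0$ and $B_1$, and for sets with holes it stays open above $B_0$.

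Even Theorem \ref{thm:weak} does not follow from stability of the non-magnetic inequality \cite{BP,ZZ}, which only tells us that a counterexample would be close to $\Theta$. The difficulty lies in two tangent disks joined by a thin neck. Formally, a neck of width $h$ costs an amount of order $h^4$, while a vortex inside it gains an amount of order $\phi^2h^4$. We compare the two effects by rewriting the energy with the density
\begin{align*}
(1-\phi/2)\,|\xi|^2+(\phi/2)\,|\xi_1+i\xi_2|^2,
\end{align*}
where $\xi$ is the magnetic gradient. For this mixture, the conormal derivatives of the ground states of the two disks match to first order at the point of contact. The density is positive definite precisely if $\phi<2$. When it degenerates, we combine it with H\"ormander's $L^2$ estimate \cite{Hormander}.

Section \ref{sec:prel} collects facts about the disk, a reduction to tangent disks and H\"ormander's identity. Section \ref{sec:exp} develops the expansion around tangent disks, and Section \ref{sec:results} contains the proofs of the three theorems. The appendix determines the limit shapes at the critical flux.

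\section{Preliminary propositions}\label{sec:prel}

By scaling, we take from now on $|\Omega|=2\pi$ and $B=2\gamma$, where $\gamma=\phi/2\in[0,1]$. We write $z=(x,y)=x+iy=re^{i\vartheta}$, $z^\perp=(-y,x)$, $D_s=\{r<s\}$ and $D=D_1$. Positive and negative parts are denoted by $t^\pm\geq0$, and $\Vert\cdot\Vert$ is the norm of $L^2(\R^2)$. After complex conjugation, the magnetic gradient is $\nabla_\gamma=\nabla-i\gamma z^\perp$.

Let $\Lambda=\Lambda(\gamma)$ be the lowest Dirichlet eigenvalue of $-\Delta+\gamma^2r^2$ on $D$. Let $g=g_\gamma(r)$ be its eigenfunction, normalized by $g'(1)=-1$ and continued to $r>1$ as a solution of the radial equation. Both depend smoothly on $\gamma$. The equation gives $g''(1)=1$ and $g'<0$ on $(0,1]$. Moreover,
\begin{align}\label{eq:g1}
g_1=\tfrac12(1-r^2)e^{(1-r^2)/2},\qquad\Lambda\leq\Lambda(1)=6,\qquad\Lambda'(1)=\frac{2\int_Dr^2g_1^2}{\int_Dg_1^2}=6-\frac4{e-2}.
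\end{align}
At angular momentum $k$, the magnetic Laplacian has the potential $(k/r-\gamma r)^2$. For $|k|\geq2$ this is strictly larger on $(0,1)$ than the potential for $\operatorname{sgn}k$. For $|k|=1$ the lowest Dirichlet eigenvalue is at least $j_{1,1}^2-2>6$, where $j_{k,1}$ is the first positive zero of the Bessel function $J_k$. Hence $\Lambda=\lambda_1(D,2\gamma)=\lambda_2(\Theta,2\gamma)$, and $\Lambda$ is a simple eigenvalue of $D$. We put
\begin{align*}
q_\gamma[u]=\int|\nabla_\gamma u|^2-\Lambda|u|^2.
\end{align*}

The magnetic translates $ce^{i\gamma p^\perp\cdot z}g(|z-p|)$, with $c\in\mathbb C\setminus\{0\}$ and $p\in\R^2$, form a real four-dimensional manifold $\mathcal M$ of solutions of $-\nabla_\gamma^2u=\Lambda u$. Its tangent space at $g$ is
\begin{align*}
\mathcal T=\operatorname{span}_\R\{g,\ ig,\ (\partial_x-i\gamma y)g,\ (\partial_y+i\gamma x)g\}.
\end{align*}
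The next statement is the magnetic form of the second variation at the disk, compare \cite{BDV}.

\begin{proposition}\label{prop:second}
If $W\in H^1(D)$ has a real trace and solves $-\nabla_\gamma^2W=\Lambda W$, then
\begin{align*}
Q[W]:=\int_D\left(|\nabla_\gamma W|^2-\Lambda|W|^2\right)+\int_{\partial D}|W|^2\geq0,
\end{align*}
with equality only if $W\in\mathcal T$.
\end{proposition}

\begin{proof}
Write $W=\sum W_k(r)e^{ik\vartheta}$. Then $W_0$ is a multiple of $g$ and $W_{-k}(1)=\overline{W_k(1)}$. Thus $Q[W]=2\pi\sum_{k\geq1}(m_k+m_{-k}+2)|W_k(1)|^2$, where
\begin{align*}
m_k=\min_{R(1)=1}\int_0^1\left(R'^2+((k/r-\gamma r)^2-\Lambda)R^2\right)r\dd r
\end{align*}
is the logarithmic derivative at $r=1$ of the regular solution. For $k=\pm1$ this solution is $g'\mp\gamma rg$, so $m_1+m_{-1}=-2$. Comparison of the potentials gives $m_{\pm k}>m_{\pm1}$ for $k\geq2$. In case of equality, $W$ therefore has the trace of an element of $\mathcal T$ and differs from it by a multiple of $g$.
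\end{proof}

\begin{definition}
A \emph{competitor} is a pair $(\Omega,\gamma)$ with $0\leq\gamma<1$, where $\Omega$ is bounded and open, $|\Omega|=2\pi$, $\lambda_2(\Omega,2\gamma)\leq\Lambda(\gamma)$, and $\Omega$ does not agree a.e.\ with a union of two disjoint unit disks. A sequence of competitors is \emph{tangent} if $\gamma$ converges to some $\gamma_0\in[0,1]$ and $\Omega$ lies in an $o(1)$-neighborhood of $\Theta_0=(D+1)\cup(D-1)$.
\end{definition}

We suppress the index of sequences and pass to subsequences without mention. Constants $c,C>0$ do not depend on the index. Let $\cV$ be the span of two orthonormal eigenfunctions $u_1,u_2$ belonging to $\lambda_1,\lambda_2$. For a competitor, $q_\gamma\leq0$ on $\cV$.

Along a tangent sequence, normalized elements of $\cV$ converge weakly in $H^1$ and strongly in $L^2$ to some $u\in H^1_0(\Theta_0)$ with $q_{\gamma_0}[u]\leq0$. So $u$ is a ground state of $\Theta_0$ and the convergence is strong in $H^1$. Therefore
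\begin{align}\label{eq:Vconv}
\Lambda-\lambda_1\to0,\qquad\cV\to\operatorname{span}\{G_+,G_-\}\text{ in }H^1,\qquad G_\pm=e^{\pm i\gamma_0y}g_{\gamma_0}(|z\mp1|)\one_{D\pm1}.
\end{align}

We will need to cut off small parts of a competitor. By the diamagnetic inequality \cite{AHS}, $|u_1|,|u_2|\leq C$. Together with the Faber-Krahn inequality it also gives $\Vert\nabla_\gamma v\Vert^2\geq c\Vert v\Vert^2/|\{v\neq0\}|$. Let $\chi:\R^2\to[0,\pi/2]$ be Lipschitz and let $|\Omega\cap\{\chi>0\}|$ be small. In the localization formula $q_\gamma[u\cos\chi]+q_\gamma[u\sin\chi]=q_\gamma[u]+\Vert u\nabla\chi\Vert^2$ the second term is then non-negative, whence
\begin{align}\label{eq:cut}
\lambda_2(\Omega\cap\{\chi<\pi/2\},2\gamma)\leq\Lambda+C\int|\nabla\chi|^2\left(|u_1|^2+|u_2|^2\right).
\end{align}
The following truncation is of a familiar kind, see \cite{MP,BDV}.

\begin{proposition}\label{prop:tangent}
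Every sequence of competitors with $\cA(\Omega)\to0$ and $\gamma\to\gamma_0$ can be replaced by a tangent sequence with the same values of $\gamma$. If the original sets have simply connected components, so do the new ones.
\end{proposition}

\begin{proof}
Choose $\Theta$ with $|\Omega\triangle\Theta|\to0$ and let $\Theta^t=\{\operatorname{dist}(\cdot,\Theta)<t\}$ for $t>0$, $\Theta^0=\Theta$. Define
\begin{align*}
t_0=0,\qquad v_k=|\Omega\setminus\Theta^{t_k}|,\qquad h_k=v_k^{1/8},\qquad t_{k+1}=t_k+2h_k.
\end{align*}
If $v_{k+1}\leq v_k/2$ for all $k$, then $\Omega$ lies within distance $Cv_0^{1/8}$ of $\Theta$, and we set $\Omega'=\Omega$. Otherwise take the first $k$ with $v_{k+1}>v_k/2$ and set $\Omega'=\Omega\cap\Theta^{t_{k+1}}$. Again $t_{k+1}\leq Cv_0^{1/8}$. Let $\zeta$ rise from $0$ to $1$ between the distances $t_k$ and $t_k+h_k$. From $\Vert\nabla_\gamma(\zeta u_i)\Vert^2=\lambda_i\Vert\zeta u_i\Vert^2+\Vert u_i\nabla\zeta\Vert^2$ we get $\Vert\zeta u_i\Vert^2\leq Cv_k^2h_k^{-2}$. Now \eqref{eq:cut}, with $\chi$ rising between $t_k+h_k$ and $t_{k+1}$, gives
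\begin{align*}
\lambda_2(\Omega',2\gamma)\leq\Lambda+Cv_k^{3/2},\qquad|\Omega'|\leq2\pi-v_k/2.
\end{align*}

In both cases $\Omega'\subset\Theta^t$ with $0<t\to0$. If the centers of $\Theta$ are more than $2+4t$ apart, we translate one of the two parts of $\Omega'$ until they have this distance. This does not affect the spectrum. After a rigid motion, $\Omega'$ lies in an $o(1)$-neighborhood of $\Theta_0$.

If a cut was made, we dilate $\Omega'$ by $\kappa$, where $\kappa^2=2\pi/|\Omega'|$. The Rayleigh quotient of a normalized $u\in H^1_0(\Omega')$ changes by
\begin{align*}
(\kappa^2-1)\left(\gamma^2\Vert ru\Vert^2-\kappa^{-2}\Vert\nabla u\Vert^2\right)\leq(\kappa^2-1)\left(4-j_{0,1}^2+o(1)\right)\leq-cv_k.
\end{align*}
The dilated set has $\lambda_2<\Lambda$ and is thus a competitor. None of these operations creates a hole.
\end{proof}

For a bounded, open set $\Omega$ we introduce
\begin{align}\label{eq:pot}
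\varphi(z)=\frac1\pi\int_\Omega\log|z-\zeta|^2\dd\zeta,\qquad A_\Omega=\tfrac12\nabla^\perp\varphi,\qquad\cD=\bar\partial+\tfrac12\bar\partial\varphi,\qquad\cD^*=-\partial+\tfrac12\partial\varphi,
\end{align}
where $\mathrm d\zeta$ is the area element. Then $\partial\bar\partial\varphi=\one_\Omega$ and $|A_\Omega|\leq C|\Omega|^{1/2}$. For $u\in H^1_0(\Omega)$ we have $\Vert(\nabla-iA_\Omega)u\Vert^2=4\Vert\cD u\Vert^2+2\Vert u\Vert^2$. The next identity is H\"ormander's estimate \cite{Hormander} for the weight $e^{-\varphi}$, with its remainder.

\begin{proposition}\label{prop:hor}
Let $|\Omega|=n\pi$ with $n\in\{1,2\}$ and let $u\in H^1_0(\Omega)$. If $n=2$, assume $\int ue^{-\varphi/2}=0$. Then there is $v\in H^1_{\mathrm{loc}}(\R^2)$ with $\cD^*v=u$ and
\begin{align*}
\Vert u\Vert^2=\Vert\cD v\Vert^2+\int_\Omega|v|^2,\qquad\Vert\cD u\Vert^2-\Vert u\Vert^2=\Vert\cD v\Vert^2+\int_\Omega|v-\cD u|^2.
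\end{align*}
\end{proposition}

\begin{proof}
Take $v=e^{\varphi/2}h$ with $h=-(\pi\bar z)^{-1}*(ue^{-\varphi/2})$. Near infinity, $h$ is antiholomorphic and $O(r^{-n})$, and $\bar\partial\varphi=n/\bar z+O(r^{-2})$. So $v=O(1)$ and $\cD v=O(r^{-2})$, and integration by parts leaves no term at infinity. The first identity follows from $\cD\cD^*-\cD^*\cD=\one_\Omega$. The second follows from the first and $\langle v,\cD u\rangle=\Vert u\Vert^2$.
\end{proof}

If the components of $\Omega$ are simply connected, then $z^\perp-A_\Omega=\nabla\psi$ on $\Omega$ for a real function $\psi$. If also $|\Omega|=2\pi$, we obtain for $u\in H^1_0(\Omega)$
\begin{align}\label{eq:hor}
\cL(u):=\int ue^{-i\psi-\varphi/2}=0\quad\Longrightarrow\quad q_1[u]\geq0.
\end{align}

\section{Expansion around two tangent disks}\label{sec:exp}

Throughout this section $(\Omega,\gamma)$ is a tangent sequence and $a=1+\eta$ with $\eta\to0$.

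\subsection{An energy identity}

We split the plane along $x=0$ and view each half from the point $\pm a$. On $\Pi=\{x>-a\}$, define for $u\in H^1_0(\Omega)$
\begin{align*}
\Omega_\pm=\{z\in\Pi:\pm(z+a)\in\Omega\},\qquad u_\pm(z)=\pm e^{-i\gamma ay}u(\pm(z+a)).
\end{align*}
These substitutions preserve the magnetic energy. The traces on $\partial\Pi$ are linked by
\begin{align}\label{eq:link}
u(0,y)=e^{i\gamma ay}u_+(-a,y)=-e^{-i\gamma ay}u_-(-a,-y).
\end{align}
We extend $u_\pm$ by zero outside $\Pi$ and set
\begin{align*}
w_\pm=u_\pm-g\one_D,\qquad\xi_\pm=\one_{\Omega_\pm}\nabla_\gamma(u_\pm-g),\qquad d=\sum_\pm\left(\Vert\xi_\pm\Vert^2+\Vert w_\pm\Vert^2\right).
\end{align*}
We have $d>0$, since otherwise $\Omega$ would agree a.e.\ with two disjoint unit disks. For $\xi\in\mathbb C^2$ write $P\xi=\xi_1+i\xi_2$.

\begin{proposition}\label{prop:id}
Let $\tau\in\{0,\gamma\}$, $\mu=\Lambda-2\tau\gamma$ and $b=1-g'^2-2\tau\gamma rgg'-\gamma^2r^2g^2$. Then
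\begin{align}\label{eq:id}
\begin{split}
q_\gamma[u]=\sum_\pm\Big(&(1-\tau)\Vert\xi_\pm\Vert^2+\tau\Vert P\xi_\pm\Vert^2-\mu\Vert w_\pm\Vert^2+\int(\one_{\Omega_\pm}-\one_D)\,b\\
&+2\mu\int_{\Omega_\pm\setminus D}g\Re u_\pm\Big)+2\Re\int k(y)u(0,y)\dd y,
\end{split}
\end{align}
where $k$ is a smooth function of $(y,a,\gamma)$ with $k=2i(\gamma-\tau)y+O(|\eta|+y^2)$.
\end{proposition}

\begin{proof}
The Hermitian matrix $K\xi=\xi-i\tau\xi^\perp$ satisfies $\bar\xi\cdot K\xi=(1-\tau)|\xi|^2+\tau|P\xi|^2$. Since $\Vert P\nabla_\gamma u\Vert^2=\Vert\nabla_\gamma u\Vert^2-2\gamma\Vert u\Vert^2$,
\begin{align*}
q_\gamma[u]=\sum_\pm\int_{\Omega_\pm}\overline{\nabla_\gamma u_\pm}\cdot K\nabla_\gamma u_\pm-\mu|u_\pm|^2.
\end{align*}
The field $\sigma=K\nabla_\gamma g=(g'+\tau\gamma rg)e_r-i(\tau g'+\gamma rg)e_\vartheta$ satisfies $-\nabla_\gamma\cdot\sigma=\mu g$ and $\overline{\nabla_\gamma g}\cdot\sigma=1-b$. We complete the square and integrate by parts over $\Pi$, whose outer normal is $\nu=(-1,0)$. Each summand becomes
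\begin{align*}
\int\bar\xi_\pm\cdot K\xi_\pm-\int_{\Omega_\pm}(1-b)+\mu\int\left(2g\Re u_\pm-|u_\pm|^2\right)+2\Re\int_{\partial\Pi}(\bar\sigma\cdot\nu)\,u_\pm.
\end{align*}
Using $\mu\int_Dg^2=\int_D(1-b)$, $|\Omega_+|+|\Omega_-|=2\pi$ and \eqref{eq:link}, we arrive at \eqref{eq:id} with
\begin{align*}
k(y)=(\bar\sigma\cdot\nu)(-a,y)\,e^{-i\gamma ay}-(\bar\sigma\cdot\nu)(-a,-y)\,e^{i\gamma ay}.
\end{align*}
Finally, $(\bar\sigma\cdot\nu)(-a,y)=-1-i\tau y+O(|\eta|+y^2)$.
\end{proof}

For $\tau=\gamma$ we write $b_\gamma$ and $k_\gamma$. Both $k_\gamma$ and $\partial_\gamma k_\gamma$ are $O(|\eta|+y^2)$. Since $b_\gamma(1)=0$ and $b_\gamma'(1)=2(1-\gamma^2)$, smoothness in $\gamma$ gives, uniformly for $\gamma\in[0,1]$ and $r\leq2$,
\begin{align}\label{eq:b}
b_\gamma-b_1=2(1-\gamma^2)(r-1)\big(1+O(r-1)\big),\qquad b_1=1-r^2e^{1-r^2}\geq0.
\end{align}

\subsection{Estimates along rays}

Nothing is known about $\partial\Omega$, so we control the terms of \eqref{eq:id} on one ray at a time.

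\begin{proposition}\label{prop:rays}
Let $u\in H^1_0(\Omega)$ be such that $d\to0$. Along a subsequence there are $W_\pm\in H^1(D)$ with real traces and the following properties.
\begin{enumerate}
\item For fixed $s<1$, $|D_s\setminus\Omega_\pm|=O(d^2)$ and $\Vert w_\pm\Vert_{H^1(D_s)}=O(\sqrt d)$. In $L^2(\R^2)$, $w_\pm/\sqrt d\to\one_DW_\pm$ strongly and $\xi_\pm/\sqrt d\to\one_D\nabla_{\gamma_0}W_\pm$ weakly.
\item $(\eta^-)^{5/2}+\int|u(0,y)|^2\dd y+\int(|\eta|+y^2)|u(0,y)|\dd y=o(d)$.
\item $\int_{\Omega_\pm\setminus D}\left(|g||u_\pm|+g^2\right)=o(d)$.
\item $\liminf d^{-1}\int(\one_{\Omega_\pm}-\one_D)\,b_\gamma\geq(1-\gamma_0^2)\int_{\partial D}|W_\pm|^2$.
\item If $W_+=W_-=0$, then $|\Omega_\pm\triangle D|=o(\sqrt d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $s\in[1/4,1)$. Constants $C$ do not depend on $s$. The measure $m=|D_s\setminus\Omega_\pm|$ tends to zero, and $\Vert w_\pm\Vert^2_{H^1(D_s)}\leq C(d+m)$. By Sobolev's inequality, $g(s)^4m\leq\int_{D_s}|w_\pm|^4\leq C(d+m)^2$, so $m=O(d^2)$. Thus $w_\pm/\sqrt d$ converges weakly in every $H^1(D_s)$ to some $W_\pm\in H^1(D)$, and its trace on $\partial D_s$ converges strongly in $L^2$. This proves (1) except for the strong convergence near $\partial D$.

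Choose $\rho\to0$ with $|\eta|<\rho$ and $\overline{\Omega_\pm}\subset D_{1+\rho}$. For each angle, consider the ray $s\leq r<R$, where $R$ is the first radius at which it meets $\partial\Pi$ or $\partial D_{1+\rho}$. Rays that end on $\partial\Pi$ are called \emph{neck rays}. Their angles fill a set of measure $o(1)$, on which $\mathrm dy$ and $\mathrm d\vartheta$ are comparable. We pair the neck ray of $\Omega_+$ ending at $(-a,y)$ with that of $\Omega_-$ ending at $(-a,-y)$. A ray is \emph{broken} if it is not contained in $\Omega_\pm$.

On almost every ray, $u_\pm$ is absolutely continuous and vanishes at every point outside $\Omega_\pm$, as one sees by approximating $u$ in $C_0^\infty(\Omega)$. Also $\partial_ru_\pm=\one_{\Omega_\pm}g'+\xi_\pm\cdot e_r$, and $g'\leq-c$. Put
\begin{align*}
N=|w_\pm(s)|+\int_s^R|\xi_\pm|\dd r,\qquad X=\int_s^R|\xi_\pm|^2\dd r,
\end{align*}
where for neck rays we take the sum over the pair. Then $\int X\dd\vartheta\leq Cd$, and the Cauchy-Schwarz inequality gives
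\begin{align}\label{eq:N}
\limsup\frac1d\int N^2\dd\vartheta\leq C\sum_\pm\int_{\partial D_s}|W_\pm|^2+C(1-s),\qquad\limsup\frac1d\int_{\mathrm{neck}}N^2\dd\vartheta\leq C(1-s).
\end{align}

The real function $Y_\pm(t)=g(s)+\int_s^t\one_{\Omega_\pm}g'\dd r$ is non-increasing, and $|u_\pm-Y_\pm|\leq N$. It equals $g$ until the ray first leaves $\Omega_\pm$ and is at most $N$ from there on. Hence $g\leq Y_\pm\leq\max\{g,N\}$. For neck rays, the real part of \eqref{eq:link} yields $|Y_+(R)+Y_-(R)|\leq CN$. This gives first $g(R)\leq CN$, then $Y_\pm(R)\leq CN$, and then $|Y_\pm(R)|\leq CN$. On all other rays $u_\pm(R)=0$. In either case we conclude that
\begin{align}\label{eq:ray}
|u_\pm(R)|+|Y_\pm(R)|+g(R)^++\sup_{r\geq s}|w_\pm|+\int_s^\infty\one_{\Omega_\pm\triangle D}\dd r\leq CN.
\end{align}
For the last term we used that $g=|w_\pm|$ on $D\setminus\Omega_\pm$, and that the length outside $D$ is at most $C(Y_\pm(1)-Y_\pm(R))$. By \eqref{eq:N} and \eqref{eq:ray}, $\limsup d^{-1}\int_{r>s}|w_\pm|^2\leq C(1-s)$. Letting $s\to1$ completes (1), and (5) follows in the same way.

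On a broken ray, let $\ell\geq0$ be the length of the longest interval $(R-\ell,R)$ in $\Omega_\pm$. Then
\begin{align}\label{eq:broken}
\Big|u_\pm(R)-\int_{R-\ell}^Rg'\dd r\Big|\leq\sqrt{\ell X}.
\end{align}
If both rays of a pair are broken, the real part of \eqref{eq:link} shows that both lengths are at most $CX$, so $|u(0,y)|\leq CX$. If one of them is not broken, then $Y_\pm(R)=g(R)$ on it, so $|g(R)|\leq CN$. Thus always
\begin{align*}
|g(R)||u(0,y)|\leq CN^2+C\rho X.
\end{align*}
Since $R^2=a^2+y^2$, we have $|\eta|+y^2\leq C|g(R)|$ unless $y^2<8\eta^-$. For $y^2<\eta^-$ we have $c\eta^-\leq g(R)\leq CN$, so $(\eta^-)^{5/2}\leq C\int_{\mathrm{neck}}N^2$. We apply the Cauchy-Schwarz inequality on $\{y^2<8\eta^-\}$ and find that the left side of (2) is at most $C\int_{\mathrm{neck}}N^2+C\rho d$. It does not depend on $s$, so (2) follows from \eqref{eq:N}.

If $R>1$, then $\int_1^R|g||u_\pm|\dd r\leq C\rho N^2$ by \eqref{eq:ray}. Integrating $\partial_r(g^2u_\pm)$ over $(1,R)$ gives
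\begin{align*}
\int_1^R\one_{\Omega_\pm}g^2|g'|\dd r\leq g(R)^2|u_\pm(R)|+C\rho N^2+\int_1^Rg^2|\xi_\pm|\dd r.
\end{align*}
As $|\xi_\pm|\leq\frac12\one_{\Omega_\pm}|g'|+C|\xi_\pm|^2$, the left side is at most $C\rho(N^2+X)$. This proves (3).

On a ray outside the neck, the real number $h=\int_s^R(\one_{\Omega_\pm}-\one_D)|g'|\dd r$ equals $-Y_\pm(R)$. From $u_\pm(R)=0$ we get $|w_\pm(s)-h|^2\leq(1+\rho-s)X$. Passing to the limit and then letting $s\to1$ shows that $W_\pm$ has a real trace. With $g$ as the variable of integration, we see that $\int_s^R\one_{\Omega_\pm\triangle D}\,2|gg'|\dd r\geq h^2$. For $s$ close to one, \eqref{eq:b} and (1) therefore yield
\begin{align*}
\int(\one_{\Omega_\pm}-\one_D)(b_\gamma-b_1)\geq(1-\gamma^2)(1-C(1-s))\int_{\text{not neck}}h^2\dd\vartheta-o(d).
\end{align*}
Also $\int(\one_{\Omega_\pm}-\one_D)b_1\geq-C\int_{D\setminus\Omega_\pm}|w_\pm|^2$, and the last integral is $o(d)$ by (1) because $|D\setminus\Omega_\pm|\to0$. We divide by $d$, pass to the limit and let $s\to1$ to obtain (4).
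\end{proof}

\subsection{The linearized problem}

\begin{proposition}\label{prop:key}
For every tangent sequence there are, after rigid motions tending to the identity, numbers $a\to1$ and functions $u\in\cV$ such that $d\to0$ and
\begin{align}\label{eq:key}
\Vert w_\pm\Vert^2+(1-\gamma)\Vert\xi_\pm\Vert^2+\gamma\Vert P\xi_\pm\Vert^2=o(d).
\end{align}
In particular, $\gamma_0=1$.
\end{proposition}

\begin{proof}
For $u$ near $G_+-G_-$, let $(c_\pm,p_\pm)$ be the parameters, near $(\pm1,\pm1)$, of the point of $\mathcal M$ nearest to $u$ in $L^2(D_{1/2}\pm1)$. They depend continuously on $u$ and $\gamma$. A magnetic translation by $p_0=(p_++p_-)/2$ and a rotation move $p_\pm$ to points $\pm a$, and they replace $c_\pm$ by $c'_\pm=c_\pm e^{i\gamma p_\pm^\perp\cdot p_0}$. By \eqref{eq:Vconv}, the map $\cV\ni u\mapsto(c_+',c_-')$ converges uniformly near $G_+-G_-$ to the coordinate map of the basis $G_\pm$. Brouwer's theorem provides $u\in\cV$ with $c'_\pm=\pm1$ and $u\to G_+-G_-$. In the new coordinates $d\to0$. Moreover, $w_\pm$ is orthogonal to $\mathcal T$ in the real $L^2$ product of a disk that converges to $D_{1/2}$. So the limits $W_\pm$ of Proposition \ref{prop:rays} are orthogonal to $\mathcal T$ on $D_{1/2}$.

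We use \eqref{eq:id} with $\tau=\gamma$. By Proposition \ref{prop:rays},
\begin{align}\label{eq:lower}
0\geq\frac{q_\gamma[u]}d\geq\sum_\pm\Big(\frac{(1-\gamma)\Vert\xi_\pm\Vert^2+\gamma\Vert P\xi_\pm\Vert^2}d-\mu\int_D|W_\pm|^2+(1-\gamma_0^2)\int_{\partial D}|W_\pm|^2\Big)-o(1).
\end{align}
In particular $q_\gamma[u]=O(d)$. Let $H$ be the magnetic Dirichlet Laplacian on $\Omega$. As $u\in\cV$ and $\lambda_2\leq\Lambda$,
\begin{align*}
\Vert(H-\Lambda)u\Vert^2\leq(\Lambda-\lambda_1)|q_\gamma[u]|=o(d).
\end{align*}
Given $\zeta\in C_0^\infty(D)$, we test with $\zeta u_\pm/g=\zeta+\zeta w_\pm/g$, which lies in $H^1_0(\Omega_\pm)$. Since $g$ solves the equation, the sesquilinear form satisfies $q_\gamma[\zeta,w_\pm]=o(\sqrt d)+O(d)$. Hence $-\nabla_{\gamma_0}^2W_\pm=\Lambda(\gamma_0)W_\pm$ in $D$.

For $W\in H^1(D)$ with a real trace, integration by parts gives
\begin{align*}
\int_D|P\nabla_\gamma W|^2=\int_D\left(|\nabla_\gamma W|^2-2\gamma|W|^2\right)+\gamma\int_{\partial D}|W|^2.
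\end{align*}
By weak lower semicontinuity, \eqref{eq:lower} thus implies $Q[W_+]+Q[W_-]\leq0$. Proposition \ref{prop:second} shows $W_\pm\in\mathcal T$, and so $W_\pm=0$. Now \eqref{eq:key} follows from \eqref{eq:lower}. If $\gamma_0<1$, it would say that $d=o(d)$.
\end{proof}

\section{Proofs of the main results}\label{sec:results}

\subsection{Local minimality and weak fields}

\begin{proof}[Proof of Theorem \ref{thm:local}]
If the theorem fails, there are competitors with $\cA(\Omega)\to0$ and $\gamma\to\gamma_0<1$. Propositions \ref{prop:tangent} and \ref{prop:key} exclude this.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
If the theorem fails, there are competitors with $\gamma\to0$. Let $L$ be large. By averaging over translations, we find a square grid of side $L$ whose $1$-neighborhood meets $\Omega$ in a set of measure at most $C/L$. By \eqref{eq:cut}, removing the grid leaves a set with $\lambda_2\leq\Lambda+C/L$. In each square we can choose a gauge in which the vector potential is bounded by $\gamma L$. Hence
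\begin{align*}
\lambda_2(\Omega,0)^{1/2}\leq(\Lambda(\gamma)+C/L)^{1/2}+\gamma L.
\end{align*}
As $L$ is arbitrary, $\limsup\lambda_2(\Omega,0)\leq\lambda_2(\Theta,0)$. Brasco and Pratelli \cite{BP} proved that, for open sets of fixed area, $\cA(\Omega)$ is bounded by a constant times a positive power of $\lambda_2(\Omega,0)-\lambda_2(\Theta,0)$. So $\cA(\Omega)\to0$, in contradiction to Theorem \ref{thm:local}.
\end{proof}

\subsection{Nearly critical fields}

We now prove Theorem \ref{thm:crit}. If it fails, there are competitors with simply connected components and $0<\eps:=1-\gamma\to0$. By Proposition \ref{prop:compact} in the appendix, $\cA(\Omega)\to0$. By Proposition \ref{prop:tangent} we may assume that the sequence is tangent. We take $u$ from Proposition \ref{prop:key}, so that
\begin{align}\label{eq:small}
\Vert w_\pm\Vert^2+\Vert P\xi_\pm\Vert^2=o(d),\qquad\Vert\xi_+\Vert^2+\Vert\xi_-\Vert^2=(1+o(1))d.
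\end{align}
Our aim is to turn $u$ into a function that violates \eqref{eq:hor}.

\step{The neck is open}

Since $w_\pm\to0$ in $H^1(D_{1/2})$, there is a circle of radius between $1/4$ and $1/2$ on which $u_\pm$ has no zero and which lies in $\Omega_\pm$. By simple connectedness, $\overline{D_{1/4}}\subset\Omega_\pm$. We use the rays from the proof of Proposition \ref{prop:rays} with $s=1/4$.

For $\tau=0$, the function $b$ has the sign of $r-1$ near $r=1$. So \eqref{eq:id}, Proposition \ref{prop:rays} and \eqref{eq:small} give
\begin{align}\label{eq:gain}
4\int|y||\Im u(0,y)|\dd y\geq(1-o(1))d.
\end{align}
We show that two kinds of pairs of neck rays contribute only $o(d)$ to this integral.

First, suppose that one ray of the pair is broken. By \eqref{eq:broken} and \eqref{eq:link},
\begin{align*}
\ell\leq C(|u(0,y)|+X),\qquad|\Im u(0,y)|\leq\sqrt{\ell X}+C|y||u(0,y)|.
\end{align*}
Proposition \ref{prop:rays}(2) and $y=o(1)$ give $\int y^2\ell\dd y=o(d)$. By the Cauchy-Schwarz inequality, these pairs contribute $o(d)$.

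Second, let $E$ be the set of $y$ for which neither ray is broken and $R>1+d^{2/5}$. The functions $(\Re w_\pm)^++|\Im w_\pm|$ vanish on $D\setminus\Omega_\pm$, so their norms in $H^1(D\cap\Pi)$ are $O(\sqrt d)$. Let $M(y)$ be the sum of their values at $r=1$ on the two rays. The trace theorem gives $\int_EM^6\dd y\leq Cd^3$. For $y\in E$ we have
\begin{align*}
|u_\pm(1)-u_\pm(R)+g(R)|\leq\sqrt{(R-1)X},
\end{align*}
and the real part of \eqref{eq:link} yields $R-1\leq C(M+X)$. Because $\eta^-\leq d^{2/5}<R-1$, it follows that
\begin{align*}
y^2\leq C(R-1)\leq C(d^{-2}M^6+X).
\end{align*}
Hence $\int_Ey^2\dd y\leq Cd$, and $\int_E|y||u(0,y)|\dd y=o(d)$ by Proposition \ref{prop:rays}(2).

In view of \eqref{eq:gain}, there is $y_0$ with $(0,y_0)\in\Omega$ for which neither ray is broken and $R\leq1+d^{2/5}$. In other words, $\Omega$ contains the segments from $(0,y_0)$ to $\pm a$, and
\begin{align}\label{eq:y0}
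|\eta|+y_0^2\leq Cd^{2/5}.
\end{align}

\step{A trial function at the critical flux}

On a neighborhood of $\overline\Omega$ we define real functions $m_1,m_2$ by
\begin{align*}
m_1+im_2=\frac{pe^{iay}-e^{i\gamma ay}}{\cos(\gamma ay)},\qquad p=\frac{g_1}{g_\gamma}\Big(\sqrt{(|x|-a)^2+y^2}\Big).
\end{align*}
There $\cos(\gamma ay)\geq c$, and $g_1$, $g_\gamma$ have only their common simple zero. So $|m_j|+|\nabla m_j|\leq C\eps$ and $|m_2|\leq C\eps|y|$. For $v\in H^1_0(\Omega)$ put
\begin{align*}
Tv=v+m_1\Re v+im_2|\Re v|\in H^1_0(\Omega).
\end{align*}
The map $T$ commutes with $v\mapsto-v(-\,\cdot\,)$, and $T-\mathrm{id}$ is $O(\eps)$-Lipschitz in $L^2$.

We normalize $\psi$ in \eqref{eq:hor} by $\psi(0,y_0)=0$ and claim that $\cL(Tu)=o(\sqrt d)$. Let $\varphi_0$, $A_0$ be defined as in \eqref{eq:pot} with the density $\one_{D+a}+\one_{D-a}$ in place of $\one_\Omega$. By Proposition \ref{prop:rays}(5), the two densities differ by $o(\sqrt d)$ in $L^1$. Thus $\varphi-\varphi_0=o(\sqrt d)$ in $L^2(D_3)$. The integral of $A_\Omega-A_0$ over any segment is also $o(\sqrt d)$, since a segment subtends an angle of at most $\pi$ at any point.

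Let $\psi_0=ay-\arg(z+a)$ for $x>0$ and $\psi_0(-z)=\psi_0(z)$. Then $z^\perp-A_0=\nabla\psi_0$ on $(D\pm a)\setminus(D\mp a)$. Call $z\in D\pm a$ with $\pm x>0$ \emph{good} if the segment from $\pm a$ to $z$ lies in $\Omega$. We integrate $\nabla\psi$ from $(0,y_0)$ via $\pm a$ to a good point. By \eqref{eq:y0}, the part of this path outside $(D\pm a)\setminus(D\mp a)$ has length $O(d^{1/5})$, and $z^\perp-A_0-\nabla\psi_0=O(d^{2/5})$ on it. Both one-sided values of $\psi_0$ at $(0,y_0)$ are $O(d^{3/5})$. Hence $\psi-\psi_0=o(\sqrt d)$ uniformly at good points. By \eqref{eq:ray}, the remaining points of $\Omega$ occupy a length of at most $CN$ on each ray, and $|u|\leq CN$ there. So they form a set of measure $o(1)$, over which the integral of $|Tu|$ is $O(d)$. Altogether,
\begin{align*}
\cL(Tu)=\int Tu\;e^{-i\psi_0-\varphi_0/2}+o(\sqrt d).
\end{align*}
The weight is even, and the even part of $Tu$ has norm at most $C\Vert w_+-w_-\Vert=o(\sqrt d)$. This proves the claim.

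Choose $u'\in\cV$ with $u'\to G_+$. The same estimates and the mean value property give
\begin{align*}
\cL(u')\to\int_D\frac{g_1e^{(1-r^2)/2}}{\bar z+2}=\frac12\int_Dg_1e^{(1-r^2)/2}\neq0.
\end{align*}
The map $t\mapsto\cL(T(u+tu'))-t\cL(u')$ is $O(\eps)$-Lipschitz on $\mathbb C$. By the contraction principle, $\cL(T(u+tu'))=0$ for some $t=o(\sqrt d)$. We replace $u$ by $u+tu'\in\cV$. This changes $\xi_\pm$ and $w_\pm$ by $o(\sqrt d)$, so \eqref{eq:small} persists and Proposition \ref{prop:rays} still applies. With $\tilde u=Tu$, \eqref{eq:hor} now gives
\begin{align}\label{eq:signs}
q_\gamma[u]\leq0\leq q_1[\tilde u].
\end{align}

\step{Comparison of the two energies}

Let $\tilde u_\pm$, $\tilde w_\pm$, $\tilde\xi_\pm$ be formed from $\tilde u$ with the parameter $1$ in place of $\gamma$. We claim that
\begin{align}\label{eq:close}
|\tilde u-u|\leq C\eps|u|,\qquad|\tilde w_\pm-w_\pm|\leq C\eps|w_\pm|,\qquad\Vert\tilde\xi_\pm-\xi_\pm\Vert\leq C\eps\sqrt d.
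\end{align}
The first bound is clear. For the others we may take the upper sign, by symmetry. With $f=\Re(e^{i\gamma ay}u_+)$ and $|f|=f+2f^-$, we have
\begin{align*}
\tilde u_+=T_+u_++2ie^{-iay}m_2f^-.
\end{align*}
Here $T_+$ is a field of real-linear maps of $\mathbb C$ that is $O(\eps)$-close to the identity in the Lipschitz norm, and $T_+g_\gamma=g_1$ by construction. Since $f^-\leq|w_+|$, the second bound follows. By Proposition \ref{prop:rays}(3), $u_+-g$ is $O(\sqrt d)$ in $H^1(\Omega_+)$. Also $|\nabla f|\leq C(1+|\xi_+|+|w_+|)$. So the third bound follows once we show that $\int_{\{f<0\}}y^2\leq Cd$.

On $\{f<0\}$ we have $g\one_D+|u_+|\leq C|w_+|$. In particular $|w_+|\geq c$ where $r\leq1/4$. Therefore, a.e.\ on this set,
\begin{align*}
-r\partial_rf=-rg'\cos(\gamma ay)+O(|\xi_+|+|w_+|)\geq c-C(|\xi_+|^2+|w_+|^2).
\end{align*}
The divergence theorem for the field $y^2f^-z$ on $\Pi$ gives
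\begin{align*}
\int_{\{f<0\}}y^2(-r\partial_rf)\leq a\int y^2|u(0,y)|\dd y=o(d),
\end{align*}
and \eqref{eq:close} is proved.

We now subtract \eqref{eq:id} for $u$, with $\tau=\gamma$, from \eqref{eq:id} for $\tilde u$, with both parameters equal to $1$. By \eqref{eq:small} and \eqref{eq:close}, the gradient terms contribute
\begin{align*}
\sum_\pm\left(\Vert P\tilde\xi_\pm\Vert^2-\gamma\Vert P\xi_\pm\Vert^2-\eps\Vert\xi_\pm\Vert^2\right)=-\eps d+o(\eps d).
\end{align*}
By \eqref{eq:b}, $(\one_{\Omega_\pm}-\one_D)(b_1-b_\gamma)$ is non-positive outside a fixed disk $D_s$ with $s<1$, and its integral over $D_s$ is $O(\eps d^2)$. The three remaining differences are bounded by $C\eps$ times
\begin{align*}
\sum_\pm\Big(\Vert w_\pm\Vert^2+\int_{\Omega_\pm\setminus D}|g||u_\pm|\Big)+\int(|\eta|+y^2)|u(0,y)|\dd y=o(d).
\end{align*}
Hence $q_1[\tilde u]-q_\gamma[u]\leq-\eps d+o(\eps d)<0$. This contradicts \eqref{eq:signs} and proves Theorem \ref{thm:crit}.\qed

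\appendix

\section{Limit shapes at the critical flux}

For $0\leq\alpha<1$, the \emph{Neumann oval} $O_\alpha=\{r^2<2(1+\alpha^2\cos2\vartheta)\}$ has area $2\pi$. These ovals are classical examples of quadrature domains, see \cite{Shapiro}. The way we identify them below goes back to Aharonov and Shapiro \cite{AS}.

\begin{proposition}\label{prop:limit}
Let $\Omega_j$, $u_j$ satisfy the assumptions of Proposition \ref{prop:hor} with a fixed $n$, and let $\Vert u_j\Vert=1$, $\Vert\cD_ju_j\Vert\to1$. After rigid motions and along a subsequence, $\one_{\Omega_j}\to\one_\omega$ in $L^1_{\mathrm{loc}}$ and $u_j\rightharpoonup u\neq0$ in $H^1$. Up to a null set, $\omega$ is a unit disk, a union of two disjoint unit disks, or a Neumann oval.

With $\varphi$, $\cD$ defined by $\omega$, there is a polynomial $F$ of degree $|\omega|/\pi$ such that $v=Fe^{-\varphi/2}$ and $U=\varphi-\log|F|^2$ satisfy $u=\cD^*v=v\,\partial U$ and $\cD u=\one_\omega v$. The set $\omega$ consists of the zeros of $F$ and the points where $\nabla U\neq0$.
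\end{proposition}

\begin{proof}
The $u_j$ are bounded in $H^1(\R^2)$, and they do not tend to zero in $L^4$ because $|\Omega_j|$ is fixed. Such a sequence has a non-zero weak limit $u$ after suitable translations \cite{Lieb}. Let $V$ be a weak$*$ limit of $\one_{\Omega_j}$. Then $A_{\Omega_j}\to\frac12\nabla^\perp\varphi$ locally uniformly, where
\begin{align*}
\varphi(z)=\frac1\pi\int\log\frac{|z-\zeta|^2}{1+|\zeta|^2}\,V(\zeta)\dd\zeta\leq2\log(1+r^2).
\end{align*}
An additive constant in $\varphi$ plays no role. The functions $v_j$ of Proposition \ref{prop:hor} satisfy $\Vert\nabla|v_j|\Vert\leq C$ and $\int_{\Omega_j}|v_j|^2\leq1$. As $V\neq0$, they are bounded in $H^1_{\mathrm{loc}}$. Their weak limit satisfies $\cD v=0$, $\cD^*v=u$ and $\cD u=Vv$.

Thus $F=ve^{\varphi/2}$ is entire and not identically zero. Since $\nabla|v|\in L^2$, the circular means of $|v|$ grow at most like $\sqrt{\log r}$, so $F$ is a polynomial. We call its zeros \emph{nodes}, and we define $U$ and the open set $\omega$ as in the statement. From $Vu=u$ we get $V=1$ a.e.\ on $\omega$. Outside $\omega$ we have $u=0$, hence $Vv=\cD u=0$ a.e. So $V=\one_\omega$, and the convergence of $\one_{\Omega_j}$ is strong in $L^1_{\mathrm{loc}}$.

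In $\omega$ we have $\partial U=\bar z-S$, where $S$ is meromorphic with the principal parts of $F'/F$, and $S=\bar z$ on $\partial\omega$. To see that $\omega$ is bounded we use the non-degeneracy argument known from the obstacle problem \cite{Caffarelli}. For $z_0\in\omega$ far from the nodes, $|\partial U|^2-|z-z_0|^2$ is subharmonic in $\omega\cap(D+z_0)$, positive at $z_0$ and non-positive on $\partial\omega$. So $|\partial U|\geq1$ somewhere on $\partial D+z_0$. But $\partial U\to0$ at infinity. Hence $\omega$ is bounded, and $\partial U=0$ near infinity gives $\deg F=|\omega|/\pi\in\{1,2\}$.

Every component of $\omega$ contains a node, since otherwise $\partial U$ would be harmonic on it with zero boundary values. If a component contains just one simple node $p$, then $(z-p)(S-\bar p)$ is holomorphic on it and real on its boundary. It therefore equals its value $1$ at $p$, and the component is $D+p$.

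In the remaining case $\omega$ is connected, $|\omega|=2\pi$, and we may place the nodes at $\pm\alpha$ with $\alpha\geq0$. The function $(z^2-\alpha^2)(S^2-\alpha^2)-2zS$ has no poles and is real on $\partial\omega$, so it equals a real constant $\alpha^4-\kappa$. Consequently
\begin{align*}
r^4-2\beta r^2+\kappa=0\quad\text{on }\partial\omega,\qquad\beta=1+\alpha^2\cos2\vartheta.
\end{align*}
If $\kappa<0$, then $\omega=\{r^2<\beta+(\beta^2-\kappa)^{1/2}\}$ has area larger than $2\pi$. So $\kappa\geq0$ and $\omega\setminus\{0\}\subset\{r^2<2\beta\}$. As $\omega$ is open, connected and contains both nodes, this forces $\alpha<1$. Comparing areas, we find $\kappa=0$ and $O_\alpha\setminus\{0\}\subset\omega\subset O_\alpha$.
\end{proof}

\begin{proposition}\label{prop:oval}
In the case of an oval, add a constant to $U$ so that $U=0$ outside $O_\alpha$. Then
\begin{align*}
\int_{O_\alpha}e^{-U}<2\pi(e-2).
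\end{align*}
\end{proposition}

\begin{proof}
Solving the quadratic equation for $S$ gives
\begin{align}\label{eq:S}
S(z)=z\,\frac{1+\sqrt{1+\alpha^2(z^2-\alpha^2)}}{z^2-\alpha^2},
\end{align}
with the root that is positive on the real axis. For $\alpha>0$ we get $\partial_y^2U(0)=2(1+S'(0))<0$. So $U$ has no local minimum in $O_\alpha$, and $U>0$ there.

We compare gradients in the manner of Modica \cite{Modica}. For $0<t\leq1$ put $\Phi(t)=t-1-\log t$, and define the increasing function $\Psi$ by $\Psi((1-t)^2/t)=\Phi(t)$. Around a node $p$, the function $U_1=\Phi(|z-p|^2)$ satisfies $\Psi(|\partial U_1|^2)=U_1$. The difference $U-U_1$ is superharmonic in $D+p$ and non-negative on its boundary. It is not identically zero, because $O_\alpha$ is connected and larger than $D+p$. Hence $U-U_1$ has a positive limit at $p$, which is infinite if $\alpha=0$.

It follows that $Z=\Psi(|\partial U|^2)-U$ has a negative limit at the nodes. Also $Z\leq0$ where $\nabla U=0$. Elsewhere, write $|\partial U|^2=(1-t)^2/t$ and $h=-S'\,\bar\partial U/\partial U$. Then
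\begin{align*}
\partial Z=\frac{th-1}{1+t}\,\partial U,\qquad\partial\bar\partial Z=\frac t{1+t}(1+|h|^2)-\frac{t(1-t)}{(1+t)^3}|1+h|^2-1.
\end{align*}
The last expression vanishes for $h=1/t$. So locally $|\Delta Z|\leq C|\nabla Z|$, and the strong maximum principle gives $Z<0$ in $O_\alpha\setminus\{0,\pm\alpha\}$.

Define $\theta:O_\alpha\to[0,1)$ by $U=\Phi(\theta)$, and let $m(s)=|\{\theta<s\}|/\pi$. We have shown that $|\nabla U|^2<4(1-\theta)^2/\theta$. The coarea formula and the divergence theorem give, for a.e.\ $s$,
\begin{align*}
m'(s)=\frac1\pi\int_{\{\theta=s\}}\frac{1-s}{s|\nabla U|}>\frac1{4\pi(1-s)}\int_{\{\theta=s\}}|\nabla U|=\frac{2-m(s)}{1-s}.
\end{align*}
Thus $(2-m(s))/(1-s)$ is strictly decreasing, and $m(s)>2s$ on $(0,1)$. Since $e^{-U}=\theta e^{1-\theta}$ increases with $\theta$, its integral is less than $2\pi\int_0^1se^{1-s}\dd s=2\pi(e-2)$.
\end{proof}

\begin{proposition}\label{prop:compact}
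If the competitors $(\Omega_j,\gamma_j)$ have simply connected components and $\gamma_j\to1$, then $\cA(\Omega_j)\to0$ along a subsequence.
\end{proposition}

\begin{proof}
We work in the gauge $\gamma_jA_{\Omega_j}$ and put $\eps_j=1-\gamma_j$. Choose a normalized $u_j\in\cV_j$ with $\int u_je^{-\varphi_j/2}=0$. Then
\begin{align*}
4\Vert\cD_ju_j-\tfrac12\eps_ju_j\bar\partial\varphi_j\Vert^2+2\gamma_j\leq\Lambda(\gamma_j)=6-\eps_j\Lambda'(1)+o(\eps_j).
\end{align*}
By Proposition \ref{prop:hor}, $\Vert\cD_ju_j\Vert\geq1$. We conclude that $\Vert\cD_ju_j\Vert\to1$ and
\begin{align}\label{eq:slope}
2+4\Re\langle\cD_ju_j,u_j\bar\partial\varphi_j\rangle\geq\Lambda'(1)-o(1).
\end{align}
So Proposition \ref{prop:limit} applies. If $\omega$ consists of two disks, we are done.

Suppose that $\omega$ is an oval. No area is lost in the limit, so $u_j\to u$ in $L^2$, $\bar\partial\varphi_j\to\bar\partial\varphi$ uniformly, and we can pass to the limit in \eqref{eq:slope}. With $U$ normalized as in Proposition \ref{prop:oval}, we have $|v|^2=c_0e^{-U}$ for a constant $c_0$. Here $\int_\omega|v|^2=\langle v,\cD u\rangle=\Vert u\Vert^2=1$, so $c_0>1/(2\pi(e-2))$. Since $\bar vu=-\partial(|v|^2-c_0)$, the left side of \eqref{eq:slope} tends to
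\begin{align*}
2+4\int_\omega(|v|^2-c_0)=6-8\pi c_0<6-\frac4{e-2}.
\end{align*}
This contradicts \eqref{eq:g1}.

Finally let $\omega=D$. Choose $R_j\to\infty$ with $|(\Omega_j\cap D_{2R_j})\triangle D|\to0$, and put $\Omega_j'=\Omega_j\setminus\overline{D_{R_j}}$. Take a normalized $f_j\in\cV_j$ orthogonal to $g_1\one_D$. Let $\chi_j$ rise from $0$ to $\pi/2$ between the radii $R_j$ and $2R_j$. The form $E_j[f]=\Vert(\nabla-iA_{\Omega_j})f\Vert^2-6\Vert f\Vert^2$ satisfies
\begin{align*}
E_j[f_j\cos\chi_j]+E_j[f_j\sin\chi_j]\leq o(1).
\end{align*}
The functions $f_j\cos\chi_j$ converge in $L^2$ to an element of $H^1_0(D)$ orthogonal to $g_1$. So the first term is at least $c\Vert f_j\cos\chi_j\Vert^2-o(1)$. Next, $|\Omega_j'|\to\pi$ and $A_{\Omega_j}-A_{\Omega_j'}\to0$ uniformly on $\Omega_j'$. After dilating $\Omega_j'$ to area $\pi$, Proposition \ref{prop:hor} with $n=1$ shows that the second term is at least $-o(1)$. Hence $\Vert f_j\sin\chi_j\Vert\to1$ and $E_j[f_j\sin\chi_j]\to0$. By Proposition \ref{prop:limit} with $n=1$, $\Omega_j'$ differs from a unit disk by a set of measure $o(1)$. This disk is eventually disjoint from $D$.
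\end{proof}

\begin{remark}\label{rem:ovals}
Every Neumann oval gives equality at the critical flux. Indeed, \eqref{eq:S} is the Schwarz function of $O_\alpha$, that is, $S=\bar z$ on $\partial O_\alpha$ \cite{Shapiro}. Its residues are positive integers, so $\exp\int S$ is holomorphic in $O_\alpha$. Then $(\bar z-S)e^{-r^2/2}\exp\int S$ is a Dirichlet eigenfunction for $\gamma=1$ with eigenvalue $6$. The oval contains the closed unit disk around $\alpha$, so $\lambda_1(O_\alpha,2)<6$ and hence $\lambda_2(O_\alpha,2)\leq6$. By \eqref{eq:hor},
\begin{align*}
\lambda_2(O_\alpha,2)=6=\lambda_2(\Theta,2),\qquad0\leq\alpha<1.
\end{align*}
Since $O_\alpha\to\Theta_0$ as $\alpha\to1$, Theorem \ref{thm:local} does not extend to $B'=4\pi$.
\end{remark}

\end{document}
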